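# When Group Privacy Has a Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization that publishes sanitized data would like to promise that, with high probability, the release protects all small groups of people at once. Chaudhuri and Mishra formalized this promise, for groups of $c$ rows, as $(c,\epsilon,\delta)$-privacy. They proved it for random samples of suitable tables, and remarked that every $(1,\epsilon/c,\delta/c)$-private sanitizer has it. We show that the remark is false, and that redesigning the sanitizer does not save it.

For every $0<\gamma<1$ and all large $c$, we construct a task on Boolean tables with $n=\mathrm{poly}(c)$ rows. A $(1,c^{-2+\gamma},\exp(-c^{\gamma/3}))$-private sanitizer solves it with probability $0.9$, but no $(c,1,1/2)$-private sanitizer reaches $0.84$. The input consists of uniform bits and check bits, and each uniform bit affects at most $c$ rows. For tasks of this form, and $\delta\ll 1/(cn)$, the exponent $2$ is optimal. Sampling avoids the loss: a differentially private algorithm with a small enough additive error, run on a sample of frequency $O(\epsilon/c)$, can be made to protect all groups of size $c$, though not necessarily efficiently.

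## 1 Introduction

Privacy guarantees are usually stated for one person, but secrets often belong to several. The standard response is that a guarantee for individuals extends to groups of size $c$ if the privacy parameter is multiplied by $c$. This is true for differential privacy. We ask whether it remains true when a single release must protect every group simultaneously.

### 1.1 Motivating Examples

Suppose that a statistical agency publishes a report, and an attacker reads it before deciding which household or set of colleagues to target. It is little comfort that each group fixed in advance was unlikely to be harmed. The agency wants it to be unlikely that any group is harmed.

Chaudhuri and Mishra [2] proved such a guarantee for a random sample, provided that the sampling frequency is small enough relative to the rare values in the table. Their loss in $\epsilon$ is linear in $c$ when $c\epsilon$ is small, and their failure probability does not grow with $c$. We examine how far this behavior extends to other sanitizers.

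### 1.2 The Model

A sanitizer reads a table of $n$ rows and publishes one random output. A task specifies a distribution on tables and the correct answers for each table. Privacy is required on all tables, and success is measured on the given distribution. We place no limit on computation.

### 1.3 Privacy

We use the definition in Section 1.3 of [2]. A sanitizer is $(c,\epsilon,\delta)$-private if, with probability at least $1-\delta$, no reassignment of any $c$ rows changes the likelihood of its output by more than a factor $1+\epsilon$. The quantifier over groups is inside the probability. This is also the form of guarantee that Lemmas 1 and 3 of [2] provide.

### 1.4 Discussion

Section 3.1 of [2] asserts, without proof, that $(1,\epsilon/c,\delta/c)$-privacy implies $(c,\epsilon,\delta)$-privacy. The sampling theorems of that paper do not depend on the assertion.

The natural argument changes one row at a time, and needs the output to be harmless for each intermediate table. But these tables are now chosen after the output. For Boolean rows, a union bound over them restores a linear loss in $\epsilon$ and multiplies $\delta$ by about $n^{c-1}$. This is of no use for large groups unless $\delta$ is extremely small.

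A failed proof need not indicate a real obstacle. Neither does a sanitizer that violates the assertion, since another might do the same job safely. We therefore look for a task that no group-private sanitizer can perform. We want its rows to be single bits and $\delta$ to be negligible in the size of the input, so that neither a huge universe nor a generous failure probability is to blame.

### 1.5 Contributions

**A quadratic lower bound.** Fix $\eta>0$, let $c$ be large, and let $e^{-\sqrt c}\le\delta\le 1/2$. We construct a task on Boolean tables with $\mathrm{poly}(c)$ rows that has two properties.

- A $(1,\,c^{-2+\eta}\ln^2(1/\delta),\,\delta)$-private sanitizer succeeds with probability at least $0.9$ (Theorem 3).
- Every $(c,\epsilon',\delta')$-private sanitizer succeeds with probability at most $\frac{1+\epsilon'+\delta'}{2+\epsilon'}+e^{-8}$ (Theorem 5). Guessing achieves $1/2$.

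The statement in the abstract is the case $\eta=\gamma/3$ and $\delta=\exp(-c^{\eta})$.

The task is designed for this purpose. Its data form an array, and each slice of the array is protected by an error-correcting code of distance nearly $c$. The sanitizer picks about $c^2$ cells lying in few slices and reports their noisy majority. With high probability, changing any one row moves only a few of the chosen cells after decoding, each by about $1/c$. The majority has a margin of about $c$, so one row has influence about $c^{-2}$. Once the cells are published, however, one can flip about $c$ of them and recompute the checks of their few slices, changing only $c$ rows in all.

**Tightness.** Our task is *$c$-local*: the table consists of uniform bits and check bits, and each uniform bit affects at most $c$ rows. For every $c$-local task and $\epsilon\le1$, a $(1,\epsilon/(4c^2),\delta)$-private sanitizer can be replaced by a $(c,\epsilon,0)$-private one, losing at most $2cn\delta$ in success probability (Theorem 6). We do not prove such an upper bound for arbitrary Boolean tasks.

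**Sampling.** Run any differentially private algorithm, with multiplicative factor $e$ and additive error $\delta_0\le\epsilon/(8n)$, on a sample of frequency at most $\epsilon/(80c)$, where $\epsilon\le 1$. The result can be made $(c,\epsilon,4n\delta_0)$-private without raising the probability of any event by more than a factor $1+\epsilon$ (Theorem 8). Thus the linear behavior found in [2] extends to private computations on a sample, but not to all private computations.

## 2 Related Work

We divide earlier work according to when the alternative table is chosen.

### 2.1 Alternatives Chosen in Advance

Pure and approximate differential privacy [7, 6] compare two fixed tables. Both extend to groups with a linear loss in $\epsilon$. Concentrated and Gaussian differential privacy have analogous laws [1, 5]. Kasiviswanathan and Smith [13] show that, for a fixed pair of tables, approximate differential privacy is equivalent to a high-probability bound on the likelihood ratio, up to changes of parameters. That sampling amplifies pairwise privacy goes back to [12].

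### 2.2 Alternatives Chosen After the Release

Probabilistic differential privacy [15], as stated by Götz et al. [10], is essentially the case $c=1$ of the definition in [2]. Such definitions are not closed under post-processing [17], so our lower bound allows arbitrary extra output.

The closest earlier separation is due to Götz et al. Their algorithm outputs a uniform element of a large universe, excluding the first person's value. It satisfies approximate differential privacy and violates the probabilistic version. But it is statistically close to an algorithm that ignores its input, so it does not separate what the two definitions can accomplish.

Tasks separating pure from approximate differential privacy are known [4, 10]. Lower bounds for pure privacy need not survive a positive failure probability, as [10] itself shows. We know of no earlier task that rules out a linear law for simultaneous group privacy.

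The two orders of quantifiers resemble the separating and padded random partitions of metric geometry [14]. Our array of overlapping codes is modeled on product codes [8]. Other borrowed ideas are credited where they are used.

## 3 Preliminaries

A table $T$ assigns a value from a universe $U$ to each of $n$ labeled rows. It is *Boolean* if $U=\{-1,1\}$. A sanitizer $M$ has a countable set of outputs, and $M(S\mid T)$ is the probability that it publishes $S$ on input $T$.

### 3.1 Privacy Definition

**Definition 1.** An output $S$ is *$(c,\epsilon)$-safe* for $T$ if
$$M(S\mid T')\le(1+\epsilon)\,M(S\mid T'')$$
whenever $T'$ and $T''$ agree with $T$ outside a common set of at most $c$ rows. The sanitizer is *$(c,\epsilon,\delta)$-private* if, for every $T$, its output on $T$ is $(c,\epsilon)$-safe for $T$ with probability at least $1-\delta$.

**Definition 2.** A *task* is a distribution on tables together with a set of correct answers for each table. A sanitizer comes with a fixed rule for reading an answer from its output. Its *success probability* is taken over the table and its own coins.

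A task on Boolean tables is *$c$-local* if its input has the form $T(u)=(u,\mathrm{check}(u))$, where $u$ is uniform, and changing one bit of $u$ changes at most $c$ rows of $T(u)$.

### 3.2 Some Notation

Two tables are *neighbors* if they differ in one row. We write $a_+=\max(a,0)$ and $\mathrm{clip}(a)=\max(-1,\min(1,a))$. We identify $\{-1,1\}$ with the binary field when discussing codes.

We use the following union bound. If a fraction $\phi$ of a set is marked, then a uniform $j$-element subset satisfies
$$\Pr[\text{at least } t \text{ of its elements are marked}]\le\binom jt\phi^t\le(j\phi)^t. \tag{1}$$

We also use the Gilbert–Varshamov bound [16]. If $\sum_{i=0}^{D-2}\binom{L+\ell-1}{i}<2^\ell$, there is a binary linear code with $L$ message bits, $\ell$ appended check bits, and minimum distance at least $D$.

### 3.3 The Majority Task

Fix $\eta>0$. Choose an integer $s\ge7$ with $3/s<\eta$, and put $r=2s-1$. Whenever this task is discussed, $c$ is sufficiently large in terms of $\eta$, and implied constants depend only on $\eta$. Given $e^{-\sqrt c}\le\delta\le1/2$, set
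$$t=\lceil\ln(1/\delta)\rceil+5r+1,\qquad q=\lceil4c^{3/s}\rceil,\qquad k=tq,$$
$$N=c^5,\qquad L=N^{r-1},\qquad \rho=\lceil\log_2(2L)\rceil,\qquad D=\Big\lfloor\frac{c}{2rk\rho}\Big\rfloor,\qquad \ell=D\rho.$$
Let $h=\lfloor c/4\rfloor$, and let $m$ be the largest odd integer with $m+1\le h^2/4$.

We have $k=O(c^{13/14})$ and $\rho=\Theta(\log c)$. Hence
$$k\le c,\qquad D\ge2,\qquad D=\Theta\Big(\frac{c}{t\,c^{3/s}\log c}\Big),\qquad m=\Theta(c^2),\qquad m\le c^2\le k^r. \tag{2}$$
Since $\ell\le L$, the sum in the Gilbert–Varshamov bound is at most $(2L)^{D-2}<2^\ell$. Fix a code with parameters $L,\ell,D$.

The elements of $[N]^r$ are called *cells*. A *slice* is the set of $L$ cells with a given value in a given coordinate. The table has one *data bit* $u_x$ for each cell $x$, and $\ell$ *check bits* for each slice. Thus
$$n=N^r+rN\ell\le2c^{5r}.$$
The *word* of a slice consists of its data bits, in a fixed order, followed by its check bits. Each row belongs to at most $r$ words. Let $T(u)$ be the table with data $u$ in which every word is a codeword.

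A *probe* is a set $W$ of $m$ cells that meets at most $k$ slices in each of the $r$ directions. In the **majority task**, the input is $T(u)$ for uniform $u$. An answer $(W,z)$ is correct if $W$ is a probe and $z$ is the sign of $\sum_{x\in W}u_x$. The sanitizer may choose the probe however it likes.

Changing one bit of $u$ changes at most $1+r\ell\le c$ rows of $T(u)$, so the task is $c$-local.

## 4 $(1,\epsilon,\delta)$-privacy

We first solve the majority task with a privacy parameter far below $1/c$.

**Theorem 3.** *Let $\eta>0$, let $c$ be sufficiently large, and let $e^{-\sqrt c}\le\delta\le1/2$. There is a $(1,\,c^{-2+\eta}\ln^2(1/\delta),\,\delta)$-private sanitizer that solves the majority task with probability at least $0.9$.*

Privacy must hold even when the check bits are wrong. The sanitizer therefore decodes softly, so that a slice loses its influence gradually as errors accumulate.

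Suppose that the word of a slice is at Hamming distance $d$ from the code. Call the slice *damaged* if $d>0$. If $d<D/2$, the nearest codeword is unique, and the slice's *vote* on each of its cells is that codeword's bit multiplied by $1-2d/D$. If $d\ge D/2$, its votes are zero. Let
$$f_x(T)=\mathrm{clip}\big(\text{the sum of the } r \text{ votes on cell } x\big),$$
and let $b(T)$ be the number of damaged slices. The sanitizer works as follows.

1. Choose independent uniform $k$-element sets $K_1,\dots,K_r\subseteq[N]$. Choose a uniform $m$-element subset $W$ of $K_1\times\dots\times K_r$.
2. Compute
$$g_W(T)=\Big(1-\frac{b(T)}{c^2}\Big)_+\cdot\mathrm{clip}\Big(\frac{50}{\sqrt m}\sum_{x\in W}f_x(T)\Big).$$
3. Choose $z\in\{-1,1\}$ with probability $(1+0.9\,z\,g_W(T))/2$, and publish $(W,z)$.

The distribution of $W$ does not depend on $T$. A change in one row can affect a cell only if most of the cell's slices are damaged, and a typical probe has few such cells.

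**Definition 4.** Given neighbors $T,T'$, a slice is *suspect* if it is damaged in at least one of them. A cell is *exposed* if at least $s$ of its slices are suspect. A probe is *good* for $T$ if either $b(T)\ge c^2+r$ or, for every neighbor $T'$, the probe contains fewer than $t$ exposed cells.

Lemma 1 shows that good probes are safe, and Lemma 2 shows that they are likely. Lemma 3 establishes accuracy. Together they prove Theorem 3.

**Lemma 1.** *If $W$ is good for $T$, then both outputs $(W,\pm1)$ are $(1,\,c^{-2+\eta}\ln^2(1/\delta))$-safe for $T$.*

*Proof.* Fix a neighbor $T'$. We have $|b(T)-b(T')|\le r$. If $b(T)\ge c^2+r$, then $g_W(T)=g_W(T')=0$ and the likelihoods are equal. Assume otherwise.

We claim that each vote changes by at most $2/D$. Let $d,d'$ be the distances of the slice's word from the code in the two tables, so that $|d-d'|\le1$.

- If one distance is at least $D/2$, one vote is zero and the other has magnitude at most $2/D$.
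- If both are less than $D/2$ and the nearest codewords coincide, the vote changes by $2|d-d'|/D$.
- If both are less than $D/2$ and the nearest codewords differ, then $d+d'+1\ge D$. The two magnitudes sum to $2-2(d+d')/D\le2/D$.

This proves the claim, and gives $|f_x(T)-f_x(T')|\le2r/D$ for every cell.

Now suppose that $x$ is not exposed. At least $s$ of its slices hold codewords in both tables. Codewords at distance at most one are equal, so $u_x$ is the same in both tables, and these slices all vote $u_x$. The remaining votes, at most $s-1$ of them, have magnitude at most one. Hence $f_x(T)=f_x(T')=u_x$.

Since $W$ has fewer than $t$ exposed cells, (2) gives
$$\Delta:=|g_W(T)-g_W(T')|\le\frac r{c^2}+\frac{100\,rt}{D\sqrt m}=O\big(t^2c^{-2+3/s}\log c\big).$$
Each value of $z$ has conditional probability at least $0.05$, and this probability changes by $0.45\Delta$. The likelihood ratio in either direction is therefore at most $1+9\Delta$. Finally, $t=O(\ln(1/\delta))$ and $3/s<\eta$, so $9\Delta\le c^{-2+\eta}\ln^2(1/\delta)$ for large $c$. □

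**Lemma 2.** *For every table $T$, the chosen probe is good with probability at least $1-\delta$.*

*Proof.* We may assume that $b(T)<c^2+r$. Fix a neighbor $T'$. There are at most $b(T)+r\le2c^2$ suspect slices. By (1), a given $K_j$ contains the indices of at least $t$ suspect slices in direction $j$ with probability at most
$$(2c^2k/N)^t\le c^{-t}.$$

Condition on sets $K_1,\dots,K_r$ for which this happens in no direction. A uniform cell of their product has independent coordinates, and each of its slices is suspect with probability at most $t/k=1/q$. The fraction of exposed cells in the product is thus at most
$$\binom rs q^{-s}\le(4/q)^s\le c^{-3}.$$
By (1) again, $W$ contains at least $t$ exposed cells with probability at most $(mc^{-3})^t\le c^{-t}$.

A Boolean table has $n$ neighbors. The total failure probability is at most
$$n(r+1)c^{-t}\le\frac{2(r+1)}{c}\,c^{-\ln(1/\delta)}\le\delta.\qquad\square$$

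**Lemma 3.** *The sanitizer succeeds with probability at least $0.9$.*

*Proof.* On $T(u)$ we have $b=0$ and $f_x=u_x$. Given $W$, the sum $\sum_{x\in W}u_x$ consists of $m$ independent uniform signs. It takes only odd values, each with probability at most $1/\sqrt m$. Its magnitude is therefore less than $\sqrt m/50$ with probability at most $1/50+1/\sqrt m\le0.03$. Otherwise $g_W$ equals its sign, and the answer is correct with probability $0.95$. We have $0.97\cdot0.95>0.9$. □

## 5 $(c,\epsilon,\delta)$-privacy

We now show that a sanitizer protecting all groups of size $c$, with small privacy parameters, can do little better than guess.

**Theorem 5.** *For the parameters of Section 3.3 and any $\epsilon',\delta'\ge0$, every $(c,\epsilon',\delta')$-private sanitizer solves the majority task with probability at most*
$$\frac{1+\epsilon'+\delta'}{2+\epsilon'}+e^{-8}.$$
*For $\epsilon'=1$ and $\delta'=1/2$, this is less than $0.84$.*

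The sanitizer may choose its probe using the data, so we cannot assume that the majority is narrow. The proof has two cases. A narrow majority can be reversed by changing $c$ rows. A wide majority can be narrowed, which leads to a much larger family of tables.

*Proof.* Let $M$ be such a sanitizer, with success probability $\alpha$. Let $\mu(u,S)$ be the joint probability of data $u$ and output $S$. The pairs $(u,S)$ for which $S$ is both correct and $(c,\epsilon')$-safe for $T(u)$ have total mass at least $\alpha-\delta'$.

Fix an output $S$ whose answer is a probe $W$ and a sign $z$. If $u'$ is obtained from $u$ by flipping at most $2h$ cells of $W$, then $T(u)$ and $T(u')$ differ in at most $2h+rk\ell\le c$ rows. Since the data are uniform, it follows that
$$\mu(u,S)\le(1+\epsilon')\,\mu(u',S)\qquad\text{if } S \text{ is safe for } T(u). \tag{3}$$
Let $j$ be the number of cells of $W$ on which $u$ equals $z$, and let $a=2j-m$ be the *margin*. The margin is odd, and the answer is correct exactly when $a>0$.

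*Case 1: $0<a\le2h$.* Join each $j$-element subset of $W$ to the $(m-j)$-element subsets that it contains. This bipartite graph is regular, so it has a perfect matching by Hall's theorem. Keeping the bits outside $W$ fixed, these matchings give an injection $u\mapsto u'$ that flips $a$ cells and changes the margin to $-a$.

The answer is wrong for $u'$. Summing (3) over $u$ and $S$, we find that the safe and correct pairs in this case have mass at most $(1+\epsilon')(1-\alpha)$.

*Case 2: $a>2h$.* Form $u'$ by flipping a uniform set of $h$ of the $j$ cells that equal $z$. A fixed $u'$ determines $j$. It arises from $\binom{m-j+h}{h}$ choices of $u$, each with probability $1/\binom jh$. Since $j-h\ge(m+1)/2$, the sum of these probabilities is
$$\prod_{i=1}^h\frac{m+1-(j-h+i)}{j-h+i}\le\prod_{i=1}^h\frac{1-2i/(m+1)}{1+2i/(m+1)}\le\exp\Big(-\frac{2h(h+1)}{m+1}\Big)\le e^{-8}.$$
Here we used $(1-y)/(1+y)\le e^{-2y}$ for $0\le y\le1$, and $m+1\le h^2/4$. Average (3) over $u'$, and sum over $u$ and $S$. The safe and correct pairs in this case have mass at most $(1+\epsilon')e^{-8}$.

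The two cases give $\alpha-\delta'\le(1+\epsilon')(1-\alpha+e^{-8})$, which implies the claim. □

The exponent $2$ cannot be increased by any $c$-local task when $\delta\ll1/(cn)$.

**Theorem 6.** *Let $0<\epsilon\le1$. Suppose that a $(1,\epsilon/(4c^2),\delta)$-private sanitizer solves a $c$-local task on $n$ rows with probability $\alpha$. Then some $(c,\epsilon,0)$-private sanitizer solves it with probability at least $\alpha-2cn\delta$.*

We smooth the likelihoods one data bit at a time. This method is known: Jha and Raskhodnikova [11] use it for Lipschitz functions, and Ghazi et al. [9] make likelihoods multiplicatively Lipschitz under a product distribution. The contraction step is an argument of Crandall and Tartar [3].

*Proof.* Let $M$ be the given sanitizer. Put $\epsilon_1=\epsilon/(4c^2)$ and $\lambda=(1+\epsilon_1)^c<2$. For neighbors $T,T'$ and any event $E$, Definition 1 gives $M(E\mid T)\le(1+\epsilon_1)M(E\mid T')+\delta$.

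Write $F_S(u)=M(S\mid T(u))$, and let $u^i$ be $u$ with bit $i$ flipped. Chaining the last inequality through at most $c$ changes of rows yields
$$V_i:=\mathbb E_u\sum_S\big(F_S(u)-\lambda F_S(u^i)\big)_+\le c\lambda\delta.$$

For a pair $v=(v_1,v_2)$ of nonnegative numbers, let $B(v)$ move each coordinate to the nearest point of the interval
$$\Big[\frac{v_1+v_2}{1+\lambda},\ \frac{\lambda(v_1+v_2)}{1+\lambda}\Big].$$
The map $B$ preserves the sum of the coordinates and commutes with positive scaling. It is monotone, since each new coordinate is a median of three nondecreasing functions of $v$. Hence, with $\vee$ denoting the coordinatewise maximum,
$$\|(B(v)-\lambda B(w))_+\|_1\le\|B(v\vee\lambda w)-B(\lambda w)\|_1=\|(v-\lambda w)_+\|_1. \tag{4}$$

For each $i$ in turn, apply $B$ to all pairs $(F_S(u),F_S(u^i))$. This makes $V_i$ zero. By (4), applied to the two-dimensional faces of the cube, it increases no other $V_j$. A pair with $v_1>\lambda v_2$ moves a distance $2(v_1-\lambda v_2)/(1+\lambda)\le v_1-\lambda v_2$ in $\ell_1$. The final functions $\tilde F_S$ therefore satisfy $\tilde F_S(u)\le\lambda\tilde F_S(u^i)$ everywhere, and
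$$\mathbb E_u\sum_S|\tilde F_S(u)-F_S(u)|\le nc\lambda\delta\le2cn\delta.$$

Let $Z(u)=\sum_S\tilde F_S(u)$. It has mean one and satisfies $Z(u)\le\lambda Z(u^i)$, so it is positive. The new sanitizer ignores the check bits and outputs $S$ with probability $\tilde F_S(u)/Z(u)$. Changing $c$ rows changes this probability by a factor at most $\lambda^{2c}\le e^{\epsilon/2}\le1+\epsilon$.

Normalizing moves the vector $(\tilde F_S(u))_S$ by $|Z(u)-1|\le\sum_S|\tilde F_S(u)-F_S(u)|$ in $\ell_1$. Thus the expected total variation distance between the two sanitizers on $T(u)$ is at most $2cn\delta$. □

If rows may be very long, a simpler example shows that no function of $c$ bounds the loss in $\epsilon$. Its failure probability is only inverse polynomial in the number of bits in the table, which is why it does not give Theorem 3.

**Observation 7.** *Let $c\ge3$ be odd, $n\ge c$, and $\epsilon>0$, and put $H=\lceil9/\epsilon\rceil$. There is a task with rows of $\binom{n-1}{c-1}$ bits that a $(1,\,\epsilon,\,2^c(H/n)^{(c-1)/2})$-private sanitizer solves with probability $0.95$. Every $(c,\epsilon',\delta')$-private sanitizer solves it with probability at most $(1+\epsilon'+\delta')/(2+\epsilon')$.*

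*Proof.* Give each $c$-element set $W$ of rows an independent uniform sign, and store a copy in each of its rows. The task is to name a set and its sign. Reversing that sign changes $c$ rows, so the argument of Case 1 above gives the second claim.

For an arbitrary table $T$, let $b(T)$ be the size of a smallest set $C$ of rows whose removal leaves no disagreeing copies. Changing one row changes $b$ by at most one. Choose $W$ uniformly, and run step 3 of Section 4 with $g_W$ equal to $(1-b(T)/H)_+$ times the majority of the $c$ copies.

If $b(T)>H$, then $g_W$ vanishes on $T$ and all its neighbors. Otherwise, by (1), we have $|W\cap C|\le(c-3)/2$ except with the stated probability. In that case no single row can change the majority. Any two assignments to one row then have likelihood ratio at most $1+9/H\le1+\epsilon$. On the task's inputs $b=0$, so the success probability is $0.95$. □

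## 6 Sanitizers That Begin by Sampling

We finish by showing that a preliminary sampling step gives the linear law, over any universe. Let $A$ be a randomized algorithm with countably many outputs, whose input is a set of labeled rows. Assume that
$$\Pr[A(X')\in E]\le e\cdot\Pr[A(X)\in E]+\delta_0 \tag{5}$$
for every event $E$, whenever $X'$ is $X$ with one row added. Let $f(S\mid T)$ be the probability that $A$ outputs $S$ when each row of $T$ is given to it independently with probability $p$. This is also defined for $T\setminus R$, the table with the rows in $R$ deleted.

**Theorem 8.** *Let $0<\epsilon\le1$, $p\le\epsilon/(80c)$, and $\delta_0\le\epsilon/(8n)$. If $A$ satisfies (5), there is a $(c,\epsilon,4n\delta_0)$-private sanitizer $M$ such that $M(S\mid T)\le(1+\epsilon)f(S\mid T)$ for all $S$ and $T$.*

As in Theorem 7 of [2], the failure probability does not depend on $c$. A group can affect the output only if one of its members is sampled. It therefore suffices to control $n$ posterior inclusion probabilities, rather than $\binom nc$ likelihoods.

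Let $f_i(S\mid T)$ be the probability of $S$ when row $i$ is forced into the sample. Call $S$ *good* for $T$ if $f_i(S\mid T)\le2e\,f(S\mid T\setminus\{i\})$ for every row $i$.

**Lemma 4.** *For all $S$, all tables $T$ (possibly with deleted rows), and all sets $R$ of rows,*
$$f(S\mid T)\ge(1-p)^{|R|}f(S\mid T\setminus R). \tag{6}$$
*If $S$ is good for $T$, then also*
$$f(S\mid T\setminus R)\ge(1-6p|R|)\,f(S\mid T). \tag{7}$$

*Proof.* The right side of (6) is the probability that the sample misses $R$ and the output is $S$. This proves (6).

If $S$ is good, the probability that row $i$ is sampled and the output is $S$ equals
$$p\,f_i(S\mid T)\le\frac{2ep}{1-p}\,f(S\mid T)\le6p\,f(S\mid T).$$
A union bound over $i\in R$ shows that the right side of (6) is at least $(1-6p|R|)f(S\mid T)$. This implies (7). □

**Lemma 5.** *An output drawn from $f(\cdot\mid T)$ is good with probability at least $1-2n\delta_0$.*

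*Proof.* Let $E_i$ be the set of outputs that fail the condition for row $i$. Averaging (5) over the sample of the other rows gives
$$f_i(E_i\mid T)\le e\,f(E_i\mid T\setminus\{i\})+\delta_0\le\tfrac12f_i(E_i\mid T)+\delta_0.$$
Thus $f_i(E_i\mid T)\le2\delta_0$ and $f(E_i\mid T\setminus\{i\})\le\delta_0/e$. Their mixture $f(E_i\mid T)$ is at most $2\delta_0$. Now sum over $i$. □

*Proof of Theorem 8.* We handle replacements by examining deletions, an idea also used in [9]. Define
$$F(S\mid T)=\min_{|R|\le c}f(S\mid T\setminus R),\qquad Z(T)=\sum_SF(S\mid T),\qquad M(S\mid T)=\frac{F(S\mid T)}{Z(T)}.$$
Put $\beta=20pc+2n\delta_0\le\epsilon/2$. We have $F\le f$, and Lemmas 4 and 5 give
$$1\ge Z(T)\ge(1-6pc)(1-2n\delta_0)\ge1-\beta.$$
Hence $M\le(1+\epsilon)f$, and the output of $M$ is good with probability at least $1-4n\delta_0$.

Let $S$ be good for $T$, and let $T'$ agree with $T$ outside a set $P$ of at most $c$ rows. Choosing $R=P$ and applying (6) gives
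$$F(S\mid T')\le f(S\mid T\setminus P)\le(1-p)^{-c}f(S\mid T).$$
For every $|R|\le c$, inequalities (6) and (7) give
$$f(S\mid T'\setminus R)\ge(1-p)^cf\big(S\mid T\setminus(R\cup P)\big)\ge(1-p)^c(1-12pc)\,f(S\mid T).$$
The same lower bound therefore holds for $F(S\mid T')$. For any two such tables $T',T''$, we conclude that
$$M(S\mid T')\le\frac{M(S\mid T'')}{(1-p)^{2c}(1-12pc)(1-6pc)(1-2n\delta_0)}\le\frac{M(S\mid T'')}{1-\beta}\le(1+\epsilon)\,M(S\mid T'').$$
Thus $S$ is $(c,\epsilon)$-safe for $T$. □

## 7 Future Work

The exponent $2$ is exact for $c$-local tasks. For arbitrary Boolean tasks with negligible $\delta$, we do not know whether the loss is bounded by $c^{2+o(1)}$, or by any polynomial in $c$.

Our example beats the linear law only while $\ln(1/\delta)$ is somewhat smaller than $\sqrt c$. The union bound restores that law when $\ln(1/\delta)$ reaches about $c\ln n$. The range in between is open.

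It would also be useful to know whether a superlinear loss occurs for a natural statistic, and when the sanitizer of Theorem 8 can be implemented efficiently.
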